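# Edge Covers of Cube-Free Families of Setpairs and Randomized Iterative Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a digraph with $m$ edges, we consider the problem of covering setpairs by edges at minimum cost. Cheriyan and Vempala showed that noncrossing families of setpairs form diamond-free posets, and that their LP relaxation can have an extreme point with all coordinates $O(1/\sqrt m)$. We determine how well this relaxation can be rounded. More generally, fix $d\ge1$ and suppose that the setpairs with positive requirement lie in a crossing family containing no Boolean lattice of rank $d+1$; the case $d=1$ is that of noncrossing families. We prove the following for this class. (1) A randomized version of iterative rounding has expected cost at most $d\ln\ln m+O(\ln\ln\ln m)$ times the LP value, for all nonnegative costs and integer requirements. (2) The integrality ratio can be as large as $d\ln\ln m-O(\ln\ln\ln m)$. (3) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a lower bound of the same form holds for every polynomial-time approximation algorithm. Both lower bounds hold for unit costs and zero-one crossing bisupermodular requirements.

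## 1. Introduction

Frank and Jordán [12] expressed a range of connectivity problems in the following terms. Let $G=(V,E)$ be a digraph with $m$ edges and costs $c_e\ge0$. A *setpair* $W=(W_t,W_h)$ consists of two nonempty vertex sets, its *tail* and its *head*. An edge *covers* $W$ if it goes from $W_t$ to $W_h$, and $\delta(W)$ is the set of such edges. Given nonnegative integer requirements $f(W)$, we wish to solve

$$
\begin{aligned}
(IP)\qquad \text{minimize }\ & \sum_e c_ex_e\\
\text{subject to }\ & x(\delta(W))\ge f(W) &&\text{for every setpair } W,\\
& x_e\in\{0,1\} &&\text{for every } e\in E.
\end{aligned}
$$

Here $x(D)=\sum_{e\in D}x_e$. Let (LP) be the relaxation with $0\le x_e\le1$.

Write $W\preceq Y$ if $W_t\supseteq Y_t$ and $W_h\subseteq Y_h$. Two setpairs *cross* if they are incomparable, their tails intersect, and their heads intersect. A family is *noncrossing* if no two members cross. It is *crossing* if, whenever two members $W,Y$ cross, it contains

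$$W\otimes Y=(W_t\cup Y_t,\ W_h\cap Y_h)\quad\text{and}\quad W\oplus Y=(W_t\cap Y_t,\ W_h\cup Y_h).$$

The indicator functions of crossing families are the zero-one *crossing bisupermodular* functions.

Cheriyan and Vempala [9] applied Jain's iterative rounding method [13] to (LP) with crossing bisupermodular $f$. They proved that extreme points are defined by noncrossing families, and that such families are diamond-free under $\preceq$. From this they obtained an edge of value $\Omega(1/\sqrt m)$, and hence an $O(\sqrt m)$ guarantee. They also gave a noncrossing family for which the bound on the edge value is tight (see [1] for a related example).

This leaves a basic question about their objects. *How hard is it to cover a diamond-free family, and what changes if one forbids a larger cube in place of the diamond?*

A *$k$-cube* is a family of setpairs whose order is isomorphic to inclusion on the subsets of a $k$-element set. A crossing family has *breadth at most $d$* if it contains no $(d+1)$-cube. A diamond is a 2-cube, and crossing setpairs $W,Y$ form a diamond with $W\otimes Y$ and $W\oplus Y$. Together with [9, Lemma 3.1], this shows that the families of breadth at most 1 are exactly the noncrossing ones.

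An instance of (IP) has breadth at most $d$ if its setpairs of positive requirement lie in some crossing family of breadth at most $d$. No supermodularity is assumed. These setpairs are listed in the input; for fixed $d$ there are polynomially many (see Section 2). Throughout, $d\ge 1$ is fixed, and hidden constants may depend on it.

**Theorem 1.1.** *For every feasible instance of breadth at most $d$, randomized iterative rounding finds, in expected polynomial time, a solution of (IP) whose expected cost is at most*
$$d\ln\ln m+O(\ln\ln\ln m)$$
*times the optimal value of (LP).*

In Section 4 we show that the leading term is exact.

**Theorem 1.2.** *For every sufficiently large $m$, there is a feasible instance with $m$ edges and unit costs, where $f$ is the indicator function of a crossing family of breadth at most $d$, whose integrality ratio is at least $d\ln\ln m-O(\ln\ln\ln m)$.*

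The same construction rules out a better leading term by other methods.

**Theorem 1.3.** *There is a constant $C=C(d)$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates (IP) within $d\ln\ln m-C\ln\ln\ln m$ for all large $m$. This holds even for unit costs and indicator functions of crossing families of breadth at most $d$.*

To our knowledge, the best earlier guarantees were logarithmic, even for noncrossing families. Nutov [16] gave an $O(\log|V|)$ guarantee for covering any crossing family, and for bounded breadth the same order follows from set multicover. Belgi and Nutov [4, 5] recently obtained constant guarantees for $k$-vertex connectivity. They use an additional uncrossing condition that general noncrossing families lack.

The order $\log\log m$ is familiar from hitting axis-parallel rectangles by given points, where it is due to Aronov, Ezra and Sharir [2] and, for the lower bound on the integrality ratio, to Pach and Tardos [17]. Rectangles are a special case of bounded breadth (see Section 6). The usual tool for weighted geometric covering is quasi-uniform sampling [19, 8, 3], which loses a constant factor. We need a direct argument to obtain the coefficient $d$.

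The *randomized iterative rounding* method of Theorem 1.1 has one parameter $\alpha$, which depends only on $d$ and $m$. It repeats the following round until all requirements are met.

1. Compute an optimal solution $x$ of (LP), not necessarily an extreme point.
2. Buy each edge $e$ independently with probability $\min\{1,\alpha x_e\}$.
3. Pass to the *residual instance*: delete the set $J$ of bought edges, and replace each $f(W)$ by $\max\{0,f(W)-|J\cap\delta(W)|\}$.

Alternating between sampling and re-solving is a known scheme; see Byrka et al. [7] and, for piercing rectangles, [20]. We show that for $\alpha\approx d\ln\ln m$, one round divides the expected LP value by $\alpha$.

The lower bounds use the partition systems from Feige's reduction to set cover [11], applied to projection games as in Moshkovitz [14], with small sets as in Trevisan [18]. Random constructions of large girth also have precedents in hardness proofs, for example [10]. The link to setpairs is Proposition 4.1, which assembles $d$-dimensional grids into a crossing family along any pattern of large girth.

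We write $[k]=\{1,\dots,k\}$.

## 2. Decomposing a Family of Bounded Breadth

In this section and the next, $\mathcal F$ is a crossing family of breadth at most $d$. A *lattice* is a nonempty subfamily of $\mathcal F$ that contains $W\otimes Y$ and $W\oplus Y$ for all its members $W,Y$. For example, the members having a given vertex in the tail and a given vertex in the head form a lattice, if there are any, since every two of them cross or are comparable.

Let $\mathcal D$ be a lattice. For a vertex $v$ in some head of $\mathcal D$, let $X(v)$ be the least member of $\mathcal D$ with $v$ in its head. For a vertex $u$ in some tail, let $Y(u)$ be the greatest member with $u$ in its tail. Then, for $W\in\mathcal D$,
$$v\in W_h\iff X(v)\preceq W,\qquad u\in W_t\iff W\preceq Y(u).\tag{1}$$

**Lemma 2.1.** *Let $\mathcal D$ be a lattice.*

(i) *The setpairs $X(v)$ can be partitioned into $d$ possibly empty chains, and so can the setpairs $Y(u)$.*

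(ii) *The vertices occurring in heads of $\mathcal D$ can be arranged in $d$ disjoint sequences so that every head is a union of prefixes, one from each sequence. The same holds for tails.*

*Proof.* By symmetry, it suffices to treat heads. Suppose that $X(v_0),\dots,X(v_d)$ are pairwise incomparable. By (1), the head of $X(v_j)$ contains $v_i$ only if $i=j$. For nonempty $I\subseteq\{0,\dots,d\}$ put $X_I=\bigoplus_{i\in I}X(v_i)$, and put $X_\emptyset=\bigotimes_iX(v_i)$. The map $I\mapsto X_I$ is monotone, and the head of $X_I$ contains $v_i$ exactly when $i\in I$. So these setpairs form a $(d+1)$-cube, a contradiction. Dilworth's theorem now gives (i).

For (ii), list the vertices belonging to each chain in increasing order of $X(v)$, and apply (1). $\square$

In particular, $|\mathcal F|\le|V|^2(|V|+1)^{2d}$.

Next we divide the family into classes so that a typical edge is relevant to few of them. We use the idea of min-wise hashing [6].

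**Lemma 2.2.** *Let $x\in\mathbb R_+^E$. There are disjoint subfamilies of $\mathcal F$, called classes, with the following properties.*

(i) *Every member covered by some edge lies in a class.*

(ii) *If $W,Y$ lie in one class and their heads intersect, then $W\otimes Y$ and $W\oplus Y$ lie in that class.*

(iii) *If $t_e$ is the number of classes in which $e$ covers a member, then*
$$\sum_e t_ec_ex_e\le d(1+\ln m)\sum_ec_ex_e.$$

*Proof.* Let $U$ be the set of tails of edges, so $|U|\le m$. Order $U$ uniformly at random. The class of $u\in U$ consists of the members $W$ for which $u$ is the first vertex of $W_t\cap U$. Property (i) is clear. In (ii), $W$ and $Y$ cross or are comparable, so $W\otimes Y$ and $W\oplus Y$ belong to $\mathcal F$. Their tails contain $u$ and no earlier vertex of $U$.

Consider an edge $e$ that covers some member. Take the $d$ tail sequences of Lemma 2.1(ii) for the lattice of members covered by $e$, and delete the vertices outside $U$. If $e$ covers a member of the class of $u$, then in the random order $u$ comes before all earlier terms of its sequence. For the $j$th term this has probability $1/j$. Hence $\mathbb E[t_e]\le d(1+\ln m)$, and some order satisfies (iii). $\square$

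## 3. A Cheap Solution of the Residual LP

This section proves Theorem 1.1. Let $\beta\ge d$ be the least integer such that, with $\alpha=d(\beta+1)$,
$$2^d\beta\exp(1-\beta)\le1\quad\text{and}\quad 2d\alpha^2\beta^{d-1}\exp(d+1-\beta)\,(1+\ln m)\le1.\tag{2}$$
Then $\beta\le\ln\ln m+(d+1)\ln\ln\ln m+O(1)$, and so $\alpha\le d\ln\ln m+O(\ln\ln\ln m)$.

**Proposition 3.1.** *Consider an instance with at most $m$ edges whose positive requirements lie in $\mathcal F$, and let $x$ be feasible for (LP). Let $J$ contain each edge independently with probability $p_e=\min\{1,\alpha x_e\}$. Then the expected LP value of the residual instance is at most $\frac1\alpha\sum_ec_ex_e$.*

Edges with $p_e=1$ are always bought. We may delete them in advance and reduce the requirements, because the rest of $x$ remains feasible. So assume $p=\alpha x$, and fix classes as in Lemma 2.2.

Suppose that $e$ covers a member of a class $\mathcal A$. By Lemma 2.2(ii), the members of $\mathcal A$ covered by $e$ form a lattice $\mathcal A_e$. Let $Z(e,\mathcal A)$ be its greatest member. We say that $e$ is *marked in $\mathcal A$* if there are $W\in\mathcal A_e$ and an integer $k\ge1$ such that the set $D=\delta(W)\cap\delta(Z(e,\mathcal A))$ satisfies
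$$p(D)\ge\beta k\qquad\text{and}\qquad|J\cap D|<k.$$
The proposition follows from two lemmas: marks are rare, and the marked edges support a fractional completion of $J$.

**Lemma 3.2.** *The probability that $e$ is marked in $\mathcal A$ is at most $2\beta^{d-1}\exp(d+1-\beta)$.*

*Proof.* Let $Z=Z(e,\mathcal A)$. For $W\in\mathcal A_e$ we have $Z_t\subseteq W_t$, so an edge of $\delta(Z)$ covers $W$ exactly when its head is in $W_h$. By Lemma 2.1(ii), we can arrange $\delta(Z)$ in $d$ disjoint sequences so that each set $\delta(W)\cap\delta(Z)$, $W\in\mathcal A_e$, is a union of prefixes.

For a tuple $a=(a_1,\dots,a_d)$ of nonnegative integers, take from the $i$th sequence the shortest prefix of $p$-weight at least $a_i$. If all these prefixes exist, let $D_a$ be their union.

Suppose that $D$ and $k$ witness a mark. The integer parts of the weights of the $d$ prefixes forming $D$ sum to at least $\beta k-d\ge0$. Hence $D\supseteq D_a$ for some $a$ with $\sum_ia_i=\beta k-d$. There are at most $(\beta k)^{d-1}$ such tuples. For each of them, Markov's inequality gives
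$$
\begin{aligned}
\Pr[\,|J\cap D_a|<k\,]&\le\beta^{k-1}\,\mathbb E\big[\beta^{-|J\cap D_a|}\big]\\
&\le\beta^{k-1}\exp\big(-(1-1/\beta)(\beta k-d)\big)\\
&\le\beta^{k-1}\exp\big(d-(\beta-1)k\big).
\end{aligned}
$$
Summing over $a$ and $k$, and using $k\le2^{k-1}$, we bound the probability of a mark by
$$\beta^{d-1}\exp(d+1-\beta)\sum_{k\ge1}\big(2^{d-1}\beta\exp(1-\beta)\big)^{k-1}.$$
By (2), the series is at most 2. $\square$

For $e\notin J$, put $z_e=p_e$ if $e$ is marked in some class, and $z_e=0$ otherwise.

**Lemma 3.3.** *The vector $z$ is feasible for the LP of the residual instance.*

*Proof.* Clearly $0\le z\le1$. Consider $W$ with $k=f(W)>|J\cap\delta(W)|$. Since $x$ is feasible, some edge covers $W$, so $W$ lies in a class $\mathcal A$. The members of $\mathcal A$ that are $\succeq W$ form a lattice $\mathcal D$.

An edge $e=uv\in\delta(W)$ covers precisely those members of $\mathcal D$ whose tail contains $u$. Also $Z(e,\mathcal A)\in\mathcal D$. Thus $Z(e,\mathcal A)$ is the member $Y(u)$ of $\mathcal D$. By Lemma 2.1(i), $\delta(W)$ splits into $d$ groups, in each of which the setpairs $Z(e,\mathcal A)$ form a chain.

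Some group has $p$-weight at least $\alpha k/d=(\beta+1)k$. List it as $e_1,e_2,\dots$ so that
$$W\preceq Z(e_1,\mathcal A)\preceq Z(e_2,\mathcal A)\preceq\cdots.$$
An edge that covers two comparable setpairs covers every setpair between them. Therefore $e_i,e_{i+1},\dots$ all lie in $\delta(W)\cap\delta(Z(e_i,\mathcal A))$.

Let $e_1,\dots,e_s$ be the shortest prefix of weight at least $k$. For $i\le s$, the set $\delta(W)\cap\delta(Z(e_i,\mathcal A))$ has weight at least $\beta k$ and contains fewer than $k$ edges of $J$. So $e_1,\dots,e_s$ are marked. Those that lie in $J$ have total weight at most $|J\cap\delta(W)|$, and hence $z(\delta(W)\setminus J)\ge k-|J\cap\delta(W)|$. $\square$

*Proof of Proposition 3.1.* By Lemma 3.2, Lemma 2.2(iii) and (2),
$$\mathbb E\Big[\sum_{e\notin J}c_ez_e\Big]\le2\beta^{d-1}\exp(d+1-\beta)\sum_et_ec_e\alpha x_e\le\frac1\alpha\sum_ec_ex_e.$$
Now apply Lemma 3.3. $\square$

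*Proof of Theorem 1.1.* Let $\tau$ be the initial LP value. Every residual instance is feasible and has its positive requirements in $\mathcal F$. By Proposition 3.1, the expected LP value after $i$ rounds is at most $\alpha^{-i}\tau$. The expected cost of a round is at most $\alpha$ times the current LP value. Since $\alpha\ge2$, the expected total cost is at most
$$\alpha\tau\sum_{i\ge0}\alpha^{-i}\le(\alpha+2)\tau.$$
While some requirement is positive, the coordinates of $x$ sum to at least 1, so a round buys an edge with probability at least $1-\exp(-\alpha)>1/2$. The expected number of rounds is therefore at most $2m$. $\square$

## 4. A Tight Example

We first show how to build crossing families of breadth at most $d$ from simple pieces. We then choose the pieces at random.

A *layout* on a finite set $E$, with parameters $\ell$ and $L$, is a collection of *blocks*, each with a *level* in $[\ell]$. A block $g$ consists of pairwise disjoint, possibly empty *cells* $E(g,i,j)\subseteq E$, for $i\in[d]$ and $j\in[L]$. The $L$ cells with a given $i$ form a *row*. Blocks of the same level share no elements.

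The *incidence graph* joins each block to the elements of its cells. A set $A\subseteq E$ *serves* a block if, in at least one row, $A$ meets every cell.

**Proposition 4.1.** *Suppose that the incidence graph of a layout has no cycle of length at most $4\ell$. Then one can construct in polynomial time a digraph with edge set $E$ and a crossing family of breadth at most $d$, with one member $W(g,w)$ for each block $g$ and each $w\in[L]^d$, such that*
$$\delta(W(g,w))=\bigcup_{i=1}^dE(g,i,w_i).\tag{3}$$
*In particular, an edge set covers the family if and only if it serves every block.*

*Proof.* Add a private dummy element to each cell; this creates no cycles. For each element $e$, original or dummy, create two vertices $u_e,v_e$. Identify each original element $e$ with the edge $u_ev_e$.

Define an auxiliary acyclic digraph $\Gamma$ whose nodes are these vertices and the blocks. For each element $e$, include a directed path that starts at $v_e$, visits the blocks containing $e$ in increasing order of level, and ends at $u_e$. Label its arcs $e$.

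**Claim.** There is at most one directed path in $\Gamma$ from any node to any other.

Each $u_e$ and $v_e$ is incident to just one arc, so it suffices to consider paths between blocks. In such a path, replace each maximal run of arcs with one label $e$, from $g$ to $g'$ say, by the steps $g,e,g'$. The result is a non-backtracking walk of length less than $2\ell$ in the incidence graph, and it determines the path. Two different non-backtracking walks with the same ends cannot both lie in a forest. So two different paths would give a cycle of length less than $4\ell$. This proves the claim.

For an element $e$ of a block $g$, let $\mathrm{In}(g,e)$ be the set of vertices $v_{e'}$ from which a path enters $g$ by the arc labelled $e$. Let $\mathrm{Out}(g,e)$ be the set of vertices $u_{e'}$ reached by a path leaving $g$ by the arc labelled $e$. For fixed $g$, the sets $\mathrm{In}(g,e)$ are nonempty and, by the claim, pairwise disjoint. The same holds for the sets $\mathrm{Out}(g,e)$. With the dummy elements included in the cells, define
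$$W(g,w)_h=\bigcup_{i}\ \bigcup_{j\le w_i}\ \bigcup_{e\in E(g,i,j)}\mathrm{In}(g,e),\qquad W(g,w)_t=\bigcup_{i}\ \bigcup_{j\ge w_i}\ \bigcup_{e\in E(g,i,j)}\mathrm{Out}(g,e).$$
The only path from $v_e$ to $u_e$ is the one labelled $e$. So $u_ev_e$ covers $W(g,w)$ exactly when $e$ lies in a cell $E(g,i,j)$ with both $j\le w_i$ and $j\ge w_i$. This is (3).

For fixed $g$, the map $w\mapsto W(g,w)$ is an order embedding of $[L]^d$. By disjointness, it takes coordinatewise minimum and maximum to $\otimes$ and $\oplus$.

Now let $W=W(g,w)$ and $W'=W(g',w')$, with $g\ne g'$, share a head vertex $v$ and a tail vertex $u$. Both blocks lie on the unique path from $v$ to $u$, say with $g$ first. Let $e$ label the arc by which this path enters $g'$. The set $\mathrm{In}(g',e)$ contains $v$, so it is one of the sets forming $W'_h$. Every vertex of $W_h$ can reach $g$ and then follow the path, so $W_h\subseteq\mathrm{In}(g',e)\subseteq W'_h$. Symmetrically, $W'_t\subseteq W_t$. Moreover $W\neq W'$, since $W'_h$ contains the vertex $v_{e'}$ of a dummy element $e'$ of $g'$, which cannot reach $g$. Thus $W\prec W'$. It follows that only members from one block can cross, and so the family is crossing.

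Finally, suppose that the family contains a $(d+1)$-cube. Its members share a head vertex and a tail vertex. By the previous two paragraphs,
$$W(g,w)\mapsto w+L\cdot\mathrm{level}(g)\cdot(1,\dots,1)$$
is an order embedding of the cube into $\mathbb Z^d$. Let $X_0,\dots,X_d$ be the images of the singletons and $Y_0,\dots,Y_d$ the images of their complements, so that $X_i\le Y_j$ exactly when $i\ne j$. For each $i$, there is a coordinate in which $X_i$ exceeds $Y_i$. Two indices $i\neq j$ have the same coordinate, and in that coordinate $X_i>Y_i\ge X_j>Y_j\ge X_i$, which is impossible. $\square$

To obtain Theorems 1.2 and 1.3 from one construction, we build the layout from a *projection game*. This is a bipartite multigraph, whose edges we call *constraints*, together with alphabets $\Sigma,\Sigma'$ and a possibly partial map $\pi_\gamma:\Sigma\to\Sigma'$ for each constraint $\gamma$. A labelling gives each left vertex a label in $\Sigma$ and each right vertex a label in $\Sigma'$. It satisfies $\gamma$ if $\pi_\gamma$ maps the label of the left end to that of the right end. The *value* of the game is the largest fraction of constraints satisfied by a labelling.

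Fix an integer $b\ge1$. For a large integer $n$, set
$$r=\lceil\ln\ln n\rceil,\qquad \ell=\Big\lfloor\frac{\ln n}{r^{b+1}}\Big\rfloor,\qquad L=\Big\lfloor\frac{\ell}{r^{b+6}}\Big\rfloor,\qquad\lambda=\ln\frac L{r^3}.$$
Then
$$\lambda=\ln\ln n-(2b+10)\ln\ln\ln n+o(1).\tag{4}$$
All estimates below assume that $n$ is large in terms of $b$ and $d$. In particular, $\lambda+2d+3\le r$.

**Proposition 4.2.** *Consider a projection game with $K\le n$ constraints and $\ln|\Sigma|,\ln|\Sigma'|\le r^b$. There is a randomized procedure, running in time polynomial in $n$, that aborts with probability $o(1)$ and otherwise outputs a digraph with between $n$ and $n^3$ edges and a crossing family of breadth at most $d$. The output has the following properties.*

(i) *If the game has value 1, then some $Kn$ edges cover the family.*

(ii) *If every $\pi_\gamma$ is a bijection from $\Sigma$ to $\Sigma'$, then the family has a fractional cover of total weight $Kn$.*

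(iii) *If the game has value at most $r^{-8}$, then the probability of an output that can be covered by at most $d\lambda Kn$ edges is $o(1)$.*

*Proof.* For each constraint $y$ and each $\sigma\in\Sigma$, create an *urn* $U(y,\sigma)$ of $n$ elements. Let $E$ be the disjoint union of the urns, so $n\le|E|=K|\Sigma|n\le n^3$. On each of the $\ell$ levels we generate $T=\lfloor Kn/(4r^3L)\rfloor$ blocks, one after another, as follows.

1. Choose a right vertex with probability proportional to its degree, and choose constraints $\gamma_1,\dots,\gamma_r$ at this vertex uniformly and independently. For each $s\in[r]$, independently choose $y_s$ uniformly among the constraints with the same left end as $\gamma_s$. Choose a uniformly random map $\psi:\Sigma'\to[d]$. These choices form the *seed* of the block, and the block *names* $y_1,\dots,y_r$. Each $y_s$ is uniformly distributed over all constraints.

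2. Abort if some constraint has now been named by more than $n/(2r^2L)$ blocks of this level.

3. Fill the cells in turn. For a cell in row $i$, choose a fresh uniformly random map $\varphi:\Sigma'\to[r]$. For every pair $(s,\sigma)$ such that $\omega=\pi_{\gamma_s}(\sigma)$ is defined, $\psi(\omega)=i$ and $\varphi(\omega)=s$, draw an element from $U(y_s,\sigma)$ and put it in the cell.

Each draw is uniform among the *available* elements of the urn. An element is available if it has not been used on this level and its distance from the current block, in the incidence graph built so far, exceeds $4\ell$. So we obtain a layout with no cycle of length at most $4\ell$, and we output the family of Proposition 4.1.

*Availability.* A block draws at most $rL$ elements from one urn. By Step 2, at most $n/(2r)$ elements of an urn are used on one level. A block has at most $\Delta=rL|\Sigma|$ elements, and an element lies in at most $\ell$ blocks. Since $\ln(\Delta\ell)\le4r^b$, the number of elements within distance $4\ell$ of a block is at most
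$$(\Delta\ell)^{2\ell}\le n^{8/r}\le n/(2r).$$
Hence at least $(1-1/r)n$ elements are available at every draw.

*Aborting.* Blocks name a given constraint independently, each with probability at most $r/K$. The expected number that do so on one level is at most $\mu=n/(4r^2L)$. By the Chernoff bound, we abort with probability at most $K\ell\exp(-\mu/3)=o(1)$.

*Proof of (i).* Fix a labelling that satisfies all constraints. For each $y$, take the urn $U(y,\sigma)$ where $\sigma$ is the label of the left end of $y$. This gives $Kn$ elements. If the right vertex of a block has label $\omega$, then each cell in row $\psi(\omega)$ contains one of these elements, drawn with $s=\varphi(\omega)$. So every block is served.

*Proof of (ii).* Each cell in row $i$ has exactly $|\psi^{-1}(i)|$ elements. By (3), every member is covered by exactly $|\Sigma|$ edges. Give each edge weight $1/|\Sigma|$.

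*Proof of (iii).* Fix $A\subseteq E$ with $|A|\le d\lambda Kn$, and put
$$\rho(y,\sigma)=\min\Big\{1,\ \frac{|A\cap U(y,\sigma)|}{(1-1/r)n}\Big\}.$$
Since $\lambda\le r-1$,
$$\sum_{y,\sigma}\rho(y,\sigma)\le d(\lambda+1)K.\tag{5}$$
Whatever has happened earlier, a draw from $U(y,\sigma)$ misses $A$ with probability at least $1-\rho(y,\sigma)$. For a given seed, define
$$q_i=\mathbb E_\varphi\prod_{(s,\sigma)}\big(1-\rho(y_s,\sigma)\big),$$
where the product is over the pairs used in Step 3 for a cell in row $i$. Conditioned on the seed and all earlier choices, each cell in row $i$ misses $A$ with probability at least $q_i$.

**Claim.** With probability at least $1/(8r)$ over the seed, $q_i\ge\exp(-\lambda)/r^2$ for all $i\in[d]$.

We first deduce (iii) from the claim. For such a seed, $Lq_i\ge r$, so $A$ serves the block with probability at most $d\exp(-r)\le1/2$. Seeds are independent of the past. Thus, given any past, the probability that the next block is completed and is served by $A$ is at most $1-1/(16r)$. The probability that the procedure finishes and $A$ serves all blocks is therefore at most
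$$\exp\Big(-\frac{\ell T}{16r}\Big)\le\exp\Big(-\frac{\ell Kn}{128r^4L}\Big)\le\exp\Big(-\frac{r^{b+2}Kn}{128}\Big).$$
The number of choices for $A$ is at most
$$|\Sigma|^{d\lambda Kn}\big(1+1/|\Sigma|\big)^{|E|}\le\exp(2dr^{b+1}Kn).$$
The product of these two bounds is $o(1)$, which gives (iii).

*Proof of the Claim.* Given the seed, form random lists $\Lambda_1,\dots,\Lambda_r\subseteq\Sigma$ by putting each $\sigma$ in $\Lambda_s$ independently with probability $\rho(y_s,\sigma)$. Let $P_s=\pi_{\gamma_s}(\Lambda_s)$ and $P=\bigcup_sP_s$. Then $q_i$ is the probability, over the lists and $\varphi$, that
$$\varphi(\omega)\ne s\quad\text{for all }s\in[r]\text{ and all }\omega\in P_s\cap\psi^{-1}(i).\tag{6}$$

Now let the seed be random too. By (5), $\mathbb E\sum_s|\Lambda_s|\le d(\lambda+1)r$. Call the lists *short* if $\sum_s|\Lambda_s|\le d(\lambda+2)r$. By Markov's inequality, this has probability at least $1/(\lambda+2)\ge1/r$. Short lists have at most $dr^2$ labels each.

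For $s\ne s'$, we show that
$$\Pr[\text{the lists are short and }P_s\cap P_{s'}\ne\emptyset]\le(dr^2)^2\,r^{-8}.\tag{7}$$
Label the vertices of the game independently as follows. At a left vertex, choose a uniform incident constraint $y$, generate a list with probabilities $\rho(y,\cdot)$, and take a uniform member of the list. At a right vertex, choose a uniform incident constraint $\gamma$, run the left-vertex experiment afresh at its left end, and apply $\pi_\gamma$. Use an arbitrary label when a step is undefined.

A uniformly random constraint and the constraint chosen by its right end have the same joint distribution as $(\gamma_s,\gamma_{s'})$. So the expected fraction of satisfied constraints is at least the probability that uniform members of $\Lambda_s$ and $\Lambda_{s'}$ exist and have the same projection. This is at least the left side of (7) divided by $(dr^2)^2$. The game has value at most $r^{-8}$, and (7) follows.

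Summed over all pairs, (7) is at most $d^2/r^2\le1/(2r)$. So with probability at least $1/(2r)$, the sets $P_s$ are pairwise disjoint and $|P|\le d(\lambda+2)r$.

The map $\psi$ is independent of the sets $P_s$. Given sets as above, $|P\cap\psi^{-1}(i)|$ has mean at most $(\lambda+2)r$ and variance at most $r^2$. By Chebyshev's inequality and a union bound, with probability at least $1/2$,
$$|P\cap\psi^{-1}(i)|\le(\lambda+2+2d)r\quad\text{for all }i\in[d].\tag{8}$$
Call the seed and lists *good* if the $P_s$ are pairwise disjoint and (8) holds. This has probability at least $1/(4r)$. For a good outcome, the probability of (6) over $\varphi$ is
$$(1-1/r)^{|P\cap\psi^{-1}(i)|}\ge\exp\Big(-\frac{(\lambda+2+2d)r}{r-1}\Big)\ge\exp(-\lambda-3-2d).$$
With probability at least $1/(8r)$ over the seed, the conditional probability of a good outcome is at least $1/(8r)$. For these seeds, every $q_i$ is at least $\exp(-\lambda-3-2d)/(8r)\ge\exp(-\lambda)/r^2$. $\square$

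*Proof of Theorem 1.2.* Take $n=\lfloor m^{1/3}\rfloor$, $b=1$ and $K=r^8$. Consider the game with one left vertex, one right vertex, alphabets $\Sigma=\Sigma'=\mathbb Z_K$, and the constraints $\pi_\gamma(\sigma)=\sigma+\gamma$ for $\gamma\in\mathbb Z_K$. All the maps are bijections. Every labelling satisfies exactly one constraint, so the value is $r^{-8}$.

By Proposition 4.2(ii) and (iii), some output has LP value at most $Kn$ and integer optimum greater than $d\lambda Kn$. Add edges on new vertices until there are exactly $m$. By (4), $d\lambda=d\ln\ln m-O(\ln\ln\ln m)$. $\square$

## 5. Hardness of Approximation

We use the following special case of the two-query PCP theorem.

**Theorem 5.1** (Moshkovitz and Raz [15]). *There is a positive integer $a$ such that the following holds for all large $N$ and all $\varepsilon$ with $1/\ln N\le\varepsilon\le1/2$. A 3SAT formula of size $N$ can be transformed into a projection game with at most $(N/\varepsilon)^a$ constraints and $\ln|\Sigma|,\ln|\Sigma'|\le\varepsilon^{-a}$, in time polynomial in $N$, $1/\varepsilon$ and the alphabet sizes. The game has value 1 if the formula is satisfiable, and value at most $\varepsilon$ otherwise.*

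*Proof of Theorem 1.3.* Given a formula of large size $N$, put $n=N^{2a}$, $b=8a$ and $\varepsilon=r^{-8}$. The game of Theorem 5.1 satisfies the hypotheses of Proposition 4.2. Its alphabets have size $n^{o(1)}$, so both reductions take polynomial time. Reject if the procedure aborts or if its output has no cover.

Take $C=d(2b+10)+1$, and suppose that an algorithm achieves the guarantee in the theorem, even just in expectation. Since $n\le m\le n^3$, equation (4) shows that this guarantee is at most $d\lambda-1$. Run the algorithm $10dr$ times, and accept if it ever returns a cover with at most $d\lambda Kn$ edges.

If the formula is satisfiable and the procedure does not abort, the optimum is at most $Kn$ by Proposition 4.2(i). By Markov's inequality, each run succeeds with probability at least $1/(d\lambda)\ge1/(dr)$. So we accept with probability greater than $2/3$. If the formula is unsatisfiable, we accept with probability $o(1)$, by Proposition 4.2(iii). Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

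## 6. Conclusion

We close with a geometric application. Regard a point in the plane as an edge from its first coordinate to its second, taken in two disjoint ordered vertex sets. Axis-parallel rectangles become the setpairs whose tails and heads are intervals. These form a crossing family whose order embeds in $\mathbb Z^4$, so its breadth is at most 4.

For this family Lemma 2.1 holds with two chains. Indeed, all heads in a lattice contain a common vertex, and the setpairs $X(v)$ for $v$ on either side of it form a chain; tails are similar. The upper bound uses breadth only through Lemma 2.1. Hence randomized iterative rounding has guarantee $(2+o(1))\ln\ln m$ for hitting rectangles by a subset of $m$ weighted points, with arbitrary integer demands.

Our estimates are for fixed $d$. We have not determined the second-order term, nor whether Theorem 1.3 holds under the assumption $\mathrm P\ne\mathrm{NP}$ for deterministic algorithms.
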